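# Remeasured Cuts for Stochastic Convex Optimization and the Joint Cost of Noise and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact gradients, a Lipschitz convex function on $\mathbb R^d$ can be minimized in $\tilde O(d)$ queries. Gradient noise of variance $\sigma^2$ forces $\Omega(K^2)$ queries, where $K=\sigma R/\varepsilon$, $R$ bounds the norm of a minimizer, and $\varepsilon$ is the target accuracy. Marsden, O'Carroll, Sidford and Zhang (2025) proved an upper bound of $\tilde O(dK^2+d)$ and asked whether $\tilde O(K^2+d)$ is possible. We give two results. First, we propose an algorithm that needs $\tilde O(K^2+dK^{4/5}+d)$ queries. Its leading term is dimension-free, its cost per dimension is sublinear in $K$, and it is optimal up to logarithmic factors once $K^2\ge d^{5/3}$. The algorithm preconditions with coarsely measured gradients and measures again only those combinations of them that it uses. Second, we prove a lower bound of $\tilde\Omega(dK^{2/7})$, so the answer to the question is negative.

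## 1 Introduction

In stochastic convex optimization (Nemirovski and Yudin, 1983), the learner minimizes a convex $L$-Lipschitz function $f:\mathbb R^d\to\mathbb R$ that has a minimizer $x^*$ with $\|x^*\|\le R$. A query at $x$ returns a vector $\mathsf O(x)$, drawn with fresh randomness, such that

$$
\mathbb E\,\mathsf O(x)=\nabla f(x),\qquad \mathbb E\|\mathsf O(x)-\nabla f(x)\|^2\le\sigma^2. \tag{1}
$$

Here $\nabla f$ is a fixed selection of subgradients. Performance is measured by the number of queries needed to output, with probability at least $2/3$, a point $x$ with

$$
\Delta(x):=f(x)-f(x^*)\le\varepsilon .
$$

We write $K:=1\vee(\sigma R/\varepsilon)$.

Stochastic gradient descent uses $O(K^2+L^2R^2/\varepsilon^2)$ queries. The first term is unavoidable (Agarwal et al., 2012). The second depends on the size of the gradients and remains large however small the noise is. When $\sigma=0$, cutting-plane methods replace it by $\tilde O(d)$. Under (1), the best published bound we know of with logarithmic dependence on $L$ is $\tilde O(dK^2)$ (Marsden et al., 2025, Corollary 4). Open Problem 1 of that paper asks whether $\tilde O(K^2+d)$ queries suffice.

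Our first result is an algorithm called **SPARC** (Stochastic Preconditioning with Anchored, Remeasured Cuts), which uses

$$
\tilde O\big(K^2+dK^{4/5}\big)
$$

queries. This saves a factor of $\min\{d,K^{6/5}\}$ over the previous bound and matches the statistical lower bound when $K\ge d^{5/6}$. It needs no assumption on the noise beyond (1). We describe SPARC in Section 2.

Our second result is that $\tilde\Omega(dK^{2/7})$ queries are necessary, even when $LR/\varepsilon$ is polynomial in $d$. At $K=\sqrt d$, the rate in the open problem would be $\tilde O(d)$, whereas our lower bound is $\tilde\Omega(d^{8/7})$. We give the construction in Section 3.

These results resolve the open problem, but they leave the exact exponent of the mixed term between $2/7$ and $4/5$. We discuss earlier work in Section 4 and remaining questions in Section 5.

**Preliminaries.** The learner knows $d,L,R,\sigma$ and $\varepsilon$. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_H:=\sqrt{x^\top Hx}$. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $a\lesssim b$ for an inequality up to an absolute constant. The symbols $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $d$, $K$ and $LR/\varepsilon$. All proofs are in the appendix.

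## 2 A Sublinear Mixed Term Is Sufficient

By rescaling, and increasing $\sigma$ if necessary, we assume in this section that $R=1$, $\varepsilon=800$ and $\sigma=800K$.

We begin with an informal calculation. Suppose we store about $d$ gradients $G_i=\nabla f(u_i)$, estimate each by an average $b_i$ of $N$ samples, and precondition with $\lambda I+\sum_i b_ib_i^\top$. The measurements cost $dN$ queries, and their errors add about $d\sigma^2/N$ to the regret. Balancing the two suggests a cost of $d\sigma$.

To go below this, observe that the force exerted by the preconditioner is a single combination $\sum_i\alpha_ib_i$. The true combination $\sum_i\alpha_iG_i$ can be measured with about $d$ queries. If the two disagree, a rank-one correction reduces the total error of the stored gradients. If they agree, we include the true combination in our optimality certificate and restart the preconditioner at a new *anchor* point.

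The coefficients $\alpha_i$ have both signs, so this combination need not be a valid cut. We control its effect through the *slacks*

$$
s_i(x):=\langle G_i,u_i-x\rangle\ \ge\ f(u_i)-f(x)\ \ge\ -\Delta(x). \tag{2}
$$

At a nearly optimal point the slacks are nearly nonnegative, so bounding their sum also bounds their $\ell_1$ norm. We bound the sum by replaying stored gradients with reversed sign. We then only need a bound $|\alpha_i|\le J$, which a Huber regularizer provides.

Over $T\approx dN$ steps, about $T/J^2$ cuts reach this limit and must be replaced. Hence we need $J\approx\sqrt N$. Each restart adds $dJ$ to the regret, so we can afford $M\approx\sqrt N$ epochs. About $\sigma^2/N^2$ epochs are lost to corrections. Requiring $\sigma^2/N^2\lesssim\sqrt N$ gives $N\approx\sigma^{4/5}$.

**Parameters.** Let $C$ be a sufficiently large even integer constant. Set $\kappa=1/4000$, $\gamma=1/100$, and

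$$
\begin{gathered}
\Lambda=\lceil C\ln(2+d+L+\sigma)\rceil,\qquad M=\lceil\sigma^{2/5}\rceil,\qquad J=C^2\Lambda^4M,\qquad N=C\Lambda JM,\\
k=\Big\lceil C\Lambda^3\big(1+\tfrac dM\big)+\tfrac{C\sigma^2}{MN}\Big\rceil,\qquad m=Nk,\qquad n=2Mk,\qquad \lambda=T=Mm .
\end{gathered}
$$

To *estimate* a vector to a given accuracy means to apply Lemma 7 with failure probability $1/(300T)$. Let $\phi$ be the Huber function, with $\phi(y)=y^2/2$ for $|y|\le J$ and $\phi(y)=J|y|-J^2/2$ otherwise.

**Proposed epoch.** A *cut* is a tuple $(u_i,\omega_i,b_i,\xi_i)$. It consists of a query point, a weight in $(0,1]$, an estimate of $G_i=\nabla f(u_i)$, and an anchor. An epoch receives a center $z$, a weight cap $\eta\le1$, and a bundle $\mathcal B$ of at most $n$ cuts.

> **Algorithm 1: Epoch$(z,\eta,\mathcal B)$**
>
> Set $\mathcal W=\mathcal B$. For each cut placed in $\mathcal W$, define $a_i=\omega_i\wedge\eta$ and $y_i(x)=a_i\langle b_i,x-\xi_i\rangle$, and initialize $\phi_i=\phi$.
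>
> For $t=1,\dots,m+1$:
>
> 1. Let $x_t$ minimize
> $$\Psi_t(x)=\sum_{s<t}\langle F_s,x-z\rangle+\sum_{i\in\mathcal W}\phi_i(y_i(x))+\frac\lambda2\|x-z\|^2 .$$
> Set $c_{t,i}=\phi_i'(y_i(x_t))$, with $c_{t,i}=0$ for cuts not yet in $\mathcal W$. If $t=m+1$, stop.
> 2. *Freeze* every unfrozen cut with $|y_i(x_t)|\ge J-1$, by replacing $\phi_i$ with its tangent at $y_i(x_t)$. Let $\mathcal A_t$ be the set of unfrozen members of $\mathcal B$, and let
> $$H_t=\lambda I+\sum_{i\in\mathcal W\text{ unfrozen}}a_i^2b_ib_i^\top .$$
> 3. Let $g_t$ estimate $\nabla f(x_t)$ to accuracy $\sigma$. Set $w_t=\eta\wedge\big(8\|g_t\|_{H_t^{-1}}\big)^{-1}$.
> 4. With probability $1/N$, add the *temporary* cut $(x_t,w_t,\tilde b_t,x_t)$ to $\mathcal W$, where $\tilde b_t$ estimates $\nabla f(x_t)$ to accuracy $\sigma/\sqrt N$.
> 5. Draw an index $I$ that equals each member of $\mathcal A_t$ with probability $1/n$ and is otherwise undefined. Set
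> $$F_t=w_t\mathsf O(x_t)-\frac\kappa n\sum_{i\in\mathcal A_t}(\omega_i\wedge w_t)b_i-\kappa(\omega_I\wedge w_t)\big(\mathsf O(u_I)-b_I\big),$$
> omitting the last term if $I$ is undefined.

Given everything before step 5, the mean of $F_t$ is

$$
\bar F_t=w_t\nabla f(x_t)-\frac\kappa n\sum_{i\in\mathcal A_t}(\omega_i\wedge w_t)G_i .
$$

**Proposed algorithm.** The bundle contains *old* cuts, which share an anchor $\xi$, and *new* cuts, which are anchored at their own query points.

> **Algorithm 2: SPARC**
>
> Initialize $z=0$, $\eta=1$ and $\mathcal B=\emptyset$. Repeat $M$ times:
>
> 1. Run Epoch$(z,\eta,\mathcal B)$. Let $\tau\le m+1$ maximize $\|x_\tau-z\|$. Set
> $$\theta_t=\tfrac12(1+\mathbb 1\{t<\tau\}),\qquad \alpha_i=\tfrac12a_i(c_{\tau,i}+c_{m+1,i}).$$
> Let $\alpha^\circ$ be the restriction of $\alpha$ to the old cuts.
> 2. Let $\hat q$ estimate $q=\sum_{i\text{ old}}\alpha_i(b_i-G_i)$ to accuracy $\sigma\|\alpha^\circ\|$. If $\|\hat q\|>\frac\gamma2\sqrt\lambda\,\|\alpha^\circ\|$, *reject*: replace each old $b_i$ by $b_i-\alpha_i\hat q/\|\alpha^\circ\|^2$ and skip steps 3–5. Otherwise, *accept*.
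> 3. Write
> $$e=\sum_{t\le m}\theta_t\bar F_t+\sum_{i\in\mathcal W}\alpha_iG_i$$
> as $\sum_p\beta_p\nabla f(p)$, where the points and coefficients are known. Form $\hat e$ by replacing each $\nabla f(p)$ with the average of $\lceil|\beta_p|\rceil$ fresh oracle calls. Set $z\leftarrow z-\hat e/(64\lambda)$.
> 4. Select $m/2$ steps with the largest weights. Let $\xi$ be the average of their iterates and $w^\circ$ their smallest weight. Set $\eta$ to the largest power of two not exceeding $1\wedge2w^\circ$.
> 5. Delete from $\mathcal B$ the cuts frozen in this epoch. Declare its remaining cuts old, with anchor $\xi$. For each $t\le m$, independently with probability $1/N$ and using fresh coins, add the new cut $(x_t,w_t,\tilde b_t,x_t)$.
>
> Call an accepted epoch *productive* if $w^\circ=1$. Output the average of the points $\xi$ from productive epochs.

Each $\tilde b_t$ is computed at most once, and only if needed. Temporary cuts are discarded after their epoch. The algorithm declares failure if an epoch would create more than $2k$ temporary cuts or more than $2k$ new cuts, or if no epoch is productive.

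**Theorem 1.** *Under (1), SPARC outputs an $\varepsilon$-optimal point with probability at least $2/3$. The number of queries is*

$$
O\big(\Lambda K^2+\Lambda^9K^{4/5}(d+K^{2/5})\big)=\tilde O\big(K^2+dK^{4/5}\big).
$$

The main computation in each step is one convex quadratic program of polynomial size. Theorem 1 shows that the statistical rate is attained after $\tilde O(d^{5/3})$ queries, with $L$ entering only through logarithms.

## 3 A Polynomial Mixed Term Is Necessary

We now return to the original scaling. The notation of this section and Appendix B is separate from that of Section 2.

The hard function has two blocks of variables, $y$ and $z$. Progress in $y$ is sequential, and the next stage becomes visible only when $z\approx Ay$ for a hidden matrix $A$. Exact gradients would reveal rows of $A$. Our oracle reveals them only rarely, so the learner must locate $Ay$ again whenever $y$ moves in a new direction.

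**Proposed instance.** Let $N$ be an even integer, and set $B=1024N^2$, $s=256N$ and $r=d-NB$. The variables are $y\in\mathbb R^{N\times B}$ and $z\in\mathbb R^r$. Independently draw uniform labels $b_1,\dots,b_N\in[B]$ and standard Gaussian vectors $a_1,\dots,a_r\in\mathbb R^{NB}$, the rows of $A$.

Let $h(y,z)$ be the maximum of the constant $-1/2$ and the following affine pieces:

$$
\begin{aligned}
&\text{levels:}&&-y_{j,b_j}-j/(4N), && j\in[N];\\
&\text{constraints:}&&-sBy_{j,b}-2\quad\text{and}\quad sB\Big(\sum_{b'} y_{j,b'}-1\Big)-2, && j\in[N],\ b\in[B];\\
&\text{couplings:}&&\pm s(z_i-\langle a_i,y\rangle)-2, && i\in[r].
\end{aligned}
$$

Define $f(x)=10\varepsilon\,h(y,z)$, where $x=\frac R2\big(y/\sqrt N,\ z/d^2\big)$.

The oracle returns the gradient of the first maximal piece in a fixed ordering. If that piece is a coupling, it multiplies the $y$-part of the gradient by $N\chi$, where $\chi$ is a fresh Bernoulli$(1/N)$ coin. This oracle is unbiased.

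**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds. Suppose $d\ge C$, $C\ln d\le K\le d$ and $L\ge d^C\varepsilon/R$. Any algorithm that finds an $\varepsilon$-optimal point with probability at least $2/3$ on every instance satisfying (1) needs at least*

$$
c\,dK^{2/7}/\ln^2d
$$

*queries in the worst case. This remains true if $f$ is required to be differentiable.*

Taking $K=\sqrt d$ and $L=d^C\varepsilon/R$ rules out the rate $\tilde O(K^2+d)$.

## 4 Related Work

**Rates that separate noise from nonsmoothness.** For smooth objectives, Lan (2012) showed that the optimal deterministic and stochastic costs add. Duchi et al. (2012) use randomized smoothing for nonsmooth objectives, with polynomial dependence on $L$. For exact oracles, see Vaidya (1996) and the recent analysis across dimensions by Obozov and Gasnikov (2026).

The closest work is Marsden et al. (2025), which builds on Sidford and Zhang (2023). They obtain $\tilde O(K^2+d)$ when the noise is of order $\sigma/\sqrt d$ in every direction, and $\tilde O(dK^2)$ under (1). Theorem 1 improves the latter bound. Theorem 2 shows that the former cannot extend to (1).

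**Capped weights and regret identities.** Weights that cap leverage appear in He et al. (2022) and Zhao et al. (2023). Jun and Kim (2024) combine them with the negative term of the follow-the-regularized-leader regret equality (Orabona, 2019, Lemma 7.1) and a self-bounding induction. We use that combination in Lemma 2 and Appendix A.4. Counting high-leverage vectors by a log-determinant is standard in online learning and row sampling (Hazan et al., 2007; Cohen et al., 2016).

**Correcting a matrix model.** Our outer step has the form of a hybrid proximal extragradient step (Solodov and Svaiter, 1999), and the rank-one correction is of Broyden (1965) type. The principle that a step either succeeds or reduces a Frobenius error is used by Jiang et al. (2023) for quasi-Newton methods and by Karmarkar et al. (2025) for matrix games.

**Lower-bound constructions.** Our level pieces are a variant of the chain of Nemirovski (1994). Marsden et al. (2022) hide such a chain behind a random $\ell_\infty$ constraint to prove memory lower bounds. In our construction, noise prevents the learner from acquiring the constraint matrix.

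## 5 Conclusion

Under bounded variance, noise and dimension cannot be paid for separately, but the cost per dimension is sublinear in $K$. Three questions remain. First, we do not know the exact exponent, and we do not expect either $2/7$ or $4/5$ to be tight. Second, SPARC uses convexity through (2), and we do not know whether its rate extends to monotone operators. Finally, it would be useful to remove the need to know $\sigma$.

## References

- A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.
- C. Broyden. A class of methods for solving nonlinear simultaneous equations. *Math. Comp.*, 1965.
- M. Cohen, C. Musco, J. Pachocki. Online row sampling. *APPROX*, 2016.
- J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.
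- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.
- R. Jiang, Q. Jin, A. Mokhtari. Online learning guided curvature approximation. *COLT*, 2023.
- K.-S. Jun, J. Kim. Noise-adaptive confidence sets for linear bandits and application to Bayesian optimization. *ICML*, 2024.
- I. Karmarkar, L. O'Carroll, A. Sidford. Solving zero-sum games with fewer matrix-vector products. *FOCS*, 2025.
- G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.
- A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.
- A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.
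- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- M. Obozov, A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.
- F. Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.
- A. Sidford, C. Zhang. Quantum speedups for stochastic optimization. *NeurIPS*, 2023.
- M. Solodov, B. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 1999.
- P. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Program.*, 1996.
- H. Zhao, J. He, D. Zhou, T. Zhang, Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning. *COLT*, 2023.

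# Appendix

## A Details for the Upper Bound

Constants hidden by $\lesssim$ do not depend on $C$. For large $C$, the parameters satisfy

$$
T\ge C\sigma^2,\qquad MN^2\ge C\sigma^2,\qquad J\le\frac{\kappa m}{8n},\qquad d+M\le\frac{Mk}{C\Lambda^3}=\frac T{J^2}. \tag{3}
$$

Each fixed polynomial in $T$ and $L$ that appears below is at most $e^\Lambda$.

For the analysis, generate $\tilde b_t$ at every step, before its coins are flipped. There are then at most $3T$ estimates. Replace any estimate that misses its stated accuracy by its exact target. The modified run agrees with the real run with probability at least $0.99$, and we analyze the modified run. All processes are stopped if the algorithm declares failure.

Within an epoch, let $z$ denote its initial center, and define

$$
D=\max_{t\le m+1}\|x_t-z\|,\qquad Q=\tfrac12\big(\|c_\tau\|^2+\|c_{m+1}\|^2\big),\qquad P=Q+\lambda D^2 .
$$

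Note that $\|\alpha\|^2\le Q$ and $|\alpha_i|\le Ja_i$.

### A.1 Rejected Epochs

**Lemma 1.** *At all times, $\sum_{i\in\mathcal B}\|b_i-G_i\|^2\le n\sigma^2/N$. At most $M/4$ epochs are rejected. In an accepted epoch,*

$$
\|q\|\le\gamma\sqrt{\lambda Q},\qquad \sum_{i\in\mathcal W\text{ not old}}|\alpha_i|\,\|b_i-G_i\|\le\gamma\sqrt{\lambda Q}. \tag{4}
$$

*Proof.* By (3), $\sigma\le\gamma\sqrt\lambda/8$. Acceptance therefore implies the first bound in (4), and rejection implies $\|q\|\ge\frac38\gamma\sqrt\lambda\|\alpha^\circ\|$. Expanding the squares shows that a rejection decreases $\sum_i\|b_i-G_i\|^2$ by

$$
\frac{\|q\|^2-\|q-\hat q\|^2}{\|\alpha^\circ\|^2}\ge\frac{\gamma^2\lambda}8 .
$$

At most $n$ cuts ever enter $\mathcal B$, each with squared error at most $\sigma^2/N$. This proves the first claim. Since $n=2\lambda/N$, the number of rejections is at most $16\sigma^2/(\gamma^2N^2)\le M/4$.

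At most $4k$ cuts in $\mathcal W$ are not old, and their estimates have never been modified. Their total squared error is at most $4k\sigma^2/N=4\lambda\sigma^2/(MN^2)\le\gamma^2\lambda$. Cauchy–Schwarz gives the second bound in (4). ∎

In particular, every cut has $\|b_i\|\le L+\sigma\sqrt n$.

### A.2 The Certificate of an Epoch

Write $F_t=F_t'+\nu_t$, where

$$
F'_t=w_tg_t-\frac\kappa n\sum_{i\in\mathcal A_t}(\omega_i\wedge w_t)b_i .
$$

Let $\zeta_t=F_t-\bar F_t$, which is $\nu_t$ minus its conditional mean. By (1) and Lemma 1, both $\nu_t$ and $\zeta_t$ have conditional second moment at most $8\sigma^2$.

**Lemma 2.** *For every $\ell\le m+1$,*

$$
\sum_{t<\ell}F_t+\sum_ic_{\ell,i}a_ib_i=\lambda(z-x_\ell), \tag{5}
$$

$$
\sum_{t<\ell}\langle F_t,x_t-z\rangle+\sum_ic_{\ell,i}a_i\langle b_i,\xi_i-z\rangle\le m+\sum_{t\le m}\frac{\|\nu_t\|^2}\lambda-\frac{\|c_\ell\|^2}2-\frac\lambda2\|x_\ell-z\|^2. \tag{6}
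$$

*Proof.* Equation (5) is the optimality condition for $x_\ell$.

Freezing a cut or adding a temporary cut preserves the value and gradient of the objective at $x_t$. After these operations, let $\psi(v)$ be the increase of the objective from $x_t$ to $x_t+v$. Strong convexity gives $\psi(v)\ge\lambda\|v\|^2/2$.

If $\|v\|_{H_t}\le1$, each cut counted in $H_t$ stays in the quadratic part of $\phi$, so $\psi(v)\ge\|v\|_{H_t}^2/2$. By convexity, for all $v$,

$$
\psi(v)\ge\tfrac12\big(\|v\|_{H_t}^2\wedge\|v\|_{H_t}\big).
$$

For $i\in\mathcal A_t$ we have $\|a_ib_i\|_{H_t^{-1}}\le1$ and $\omega_i\wedge w_t\le a_i$. Hence $\|F_t'\|_{H_t^{-1}}\le\frac18+\kappa\le\frac14$. It follows that

$$
\langle F_t',v\rangle+\tfrac12\psi(v)\ge-1,\qquad \langle\nu_t,v\rangle+\tfrac12\psi(v)\ge-\|\nu_t\|^2/\lambda .
$$

Adding these inequalities gives

$$
\min\Psi_{t+1}\ge\min\Psi_t+\langle F_t,x_t-z\rangle-1-\|\nu_t\|^2/\lambda .
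$$

Both $\phi$ and its tangents satisfy $\phi_i(y)=cy-c^2/2$ with $c=\phi_i'(y)$. Together with (5), this yields

$$
\min\Psi_\ell=\sum_ic_{\ell,i}a_i\langle b_i,z-\xi_i\rangle-\tfrac12\|c_\ell\|^2-\tfrac\lambda2\|x_\ell-z\|^2 .
$$

Summing over $t<\ell$ and using $\min\Psi_1\ge0$ proves (6). ∎

The *certificate* of the epoch is the affine function

$$
A(u)=\sum_{t\le m}\theta_t\langle\bar F_t,x_t-u\rangle+\sum_{i\in\mathcal W}\alpha_i\langle G_i,\xi_i-u\rangle ,
$$

whose gradient is $-e$.

To collect the noise terms, let $D_t=\max_{s\le t}\|x_s-z\|$, with the convention $0/0=0$, and set

$$
W_1=\max_\ell\Big|\sum_{t\le\ell}\Big\langle\zeta_t,\frac{x_t-z}{D_t}\Big\rangle\Big|,\qquad W_2=\max_\ell\Big\|\sum_{t\le\ell}\zeta_t\Big\|,
$$

$$
Z=\frac1\lambda\Big(\sum_t\|\nu_t\|^2+W_1^2+W_2^2+\|\hat e-e\|^2\Big).
$$

The last term is omitted in rejected epochs.

By (3), the coefficients of $e$ satisfy $\sum_p|\beta_p|\le(1+\kappa)m+J(n+2k)\le2m$. Thus $\hat e$ costs $O(m)$ queries, is conditionally unbiased, and has conditional variance at most $2m\sigma^2$. Doob's maximal inequality, applied to $W_1$ and $W_2$, now gives

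$$
\mathbb EZ\lesssim m\sigma^2/\lambda . \tag{7}
$$

Let $\rho=\max_{i\in\mathcal B}\|\xi_i-z\|$ at the start of the epoch, with $\rho=0$ for an empty bundle.

**Lemma 3.** *In an accepted epoch,*

$$
A(z)\le m+16Z-P/8+\gamma\lambda\rho^2,\qquad \|\hat e\|^2\le4\lambda(P+Z).
$$

*Proof.* Average (6) over $\ell\in\{\tau,m+1\}$. The negative terms sum to at most $-Q/2-\lambda D^2/4$.

Since $D_t$ is nondecreasing, summation by parts shows that replacing $F_t$ with $\bar F_t$ costs at most

$$
2DW_1\le\lambda D^2/16+16W_1^2/\lambda .
$$

Old cuts share one anchor, and every other anchor is within $\rho+D$ of $z$. By (4), replacing $b_i$ with $G_i$ costs at most

$$
\gamma\sqrt{\lambda Q}\,(2\rho+D)\le\gamma\lambda\rho^2+\tfrac32\gamma P .
$$

Combining these bounds proves the first claim.

Averaging (5) and making the same replacements gives

$$
\|\hat e\|\le\lambda D+2\gamma\sqrt{\lambda Q}+W_2+\|\hat e-e\| .
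$$

Squaring proves the second claim. ∎

We next evaluate the certificate at $x^*$. Define

$$
X_t=w_t\langle\nabla f(x_t),x_t-x^*\rangle\ge w_t\Delta(x_t)\ge0,\qquad X=\sum_{t\le m}X_t .
$$

Let $S$ and $S'$ be the sets of steps selected for temporary and new cuts, respectively. At the start of the epoch, let

$$
\Sigma=\sum_{i\text{ ever added to }\mathcal B}\omega_is_i(x^*),\qquad \Gamma=\sum_{i\text{ old}}(\omega_i\wedge\eta)\big(s_i(\xi)+2\Delta(\xi)\big).
$$

All summands are nonnegative by (2). An accepted epoch increases $\Sigma$ by $\sum_{t\in S'}X_t$. A superscript $+$ denotes a value after the epoch.

**Lemma 4.** *If an accepted epoch satisfies*

$$
J\sum_{t\in S}X_t\le(m+X)/8, \tag{8}
$$

*then*

$$
A(x^*)\ge\frac X4-\frac m8-\frac{2\kappa m}n\Sigma+J(\Gamma^+-\Gamma).
$$

*Proof.* Let

$$
U_t=\sum_{i\in\mathcal A_t}(\omega_i\wedge w_t)\big(s_i(x_t)+\Delta(x_t)\big),
$$

which is a sum of nonnegative terms. Since $-\langle G_i,x_t-x^*\rangle=s_i(x_t)-s_i(x^*)$ and $|\mathcal A_t|\le n$,

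$$
\langle\bar F_t,x_t-x^*\rangle\ge(1-\kappa)X_t+\frac\kappa n(U_t-\Sigma).
$$

For an old cut, (2) gives

$$
|\langle G_i,\xi-x^*\rangle|=|s_i(x^*)-s_i(\xi)|\le s_i(x^*)+s_i(\xi)+2\Delta(\xi).
$$

For every other cut, $\langle G_i,\xi_i-x^*\rangle=s_i(x^*)$. Using $\theta_t\in[\frac12,1]$, $|\alpha_i|\le Ja_i$ and (8), we obtain

$$
A(x^*)\ge\frac7{16}X+\frac\kappa{2n}\sum_tU_t-\Big(\frac{\kappa m}n+J\Big)\Sigma-J\Gamma-\frac{m+X}8 . \tag{9}
$$

Every cut that is old after the epoch belongs to all the sets $\mathcal A_t$. Each step averaged in $\xi^+$ has $\eta^+\le2w_t$. The functions $s_i+2\Delta$ are convex and nonnegative, so Jensen's inequality gives

$$
\Gamma^+\le\frac4m\sum_t(U_t+nX_t).
$$

By (3), $J\Gamma^+\le\frac\kappa{2n}\sum_tU_t+\frac X{16}$ and $J\le\kappa m/n$. Substituting into (9) proves the lemma. ∎

### A.3 The Good Event

For a set $\mathcal I$ of steps in an epoch, define

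$$
V(\mathcal I)=\ln\det\Big(H_0+\sum_{t\in\mathcal I}w_t^2\tilde b_t\tilde b_t^\top\Big)-\ln\det H_0,\qquad H_0=\lambda I+\sum_{i\in\mathcal B}a_i^2b_ib_i^\top .
$$

This set function is increasing and submodular, and its increments lie in $[0,\Lambda]$.

Call a step *capped* if $w_t<\eta$. Call an epoch *steep* if more than half of its steps are capped.

**Lemma 5.** *With probability at least $0.9$, all of the following hold.*

1. *No epoch has $|S|>2k$ or $|S'|>2k$.*
2. *The sum of $Z$ over all epochs is at most $T/17$.*
3. *Every partial sum over accepted epochs of $\langle e-\hat e,z-x^*\rangle\,\mathbb 1\{\|z-x^*\|\le2\}$ is at most $T$.*
4. *As long as the sum of $X$ over accepted epochs is at most $200T$, we have $\Sigma\le4000T/N$.*
5. *Every epoch with $X\le e^\Lambda$ satisfies (8).*
6. *In every accepted steep epoch, $S$ contains at least $k/8$ capped steps, and $V(S)\le5V(S')+5\Lambda^2$.*

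*Proof.* We bound the failure probability by $0.05$ for item 4 and by $0.01$ for each other item.

Item 1 follows from a Chernoff bound, since each count has mean $k\ge C\Lambda^3$. Item 2 follows from (7), Markov's inequality and $T\ge C\sigma^2$. The martingale in item 3 has variance at most $8T\sigma^2$, so Kolmogorov's inequality applies.

For item 4, acceptance and the values $X_t$ are determined before $S'$ is drawn. The expected increase of $\Sigma$ in an accepted epoch is therefore $X/N$. Stop just before the cumulative sum of $X$ would exceed $200T$. The stopped value of $\Sigma$ has expectation at most $200T/N$, and Markov's inequality gives the claim.

For item 5, write $X_{\le t}=\sum_{s\le t}X_s$ and define

$$
Y=\sum_{t\in S}\frac{X_t}{m+X_{\le t}}\,\mathbb 1\{X_{\le t}\le e^\Lambda\}.
$$

Each summand is determined before its coin is flipped. The corresponding sum over all $t$ is at most $\ln(1+e^\Lambda/m)\le\Lambda$. Hence the sum of $Y$ over all epochs has expectation at most $M\Lambda/N=1/(CJ)$. With probability at least $1-8/C$, every $Y$ is at most $1/(8J)$. This implies (8) whenever $X\le e^\Lambda$.

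For item 6, the coins defining $S'$ do not affect the run of their epoch. We may therefore regard them as flipped alongside the coins defining $S$. Applying Lemma 8 to the indicators of capped steps shows that a steep epoch has at least $k/4-\Lambda^2\ge k/8$ capped steps in $S$.

Let $\delta_t$ be the increase of $V$ when $t$ is added to $S'\cap[t-1]$. Then $V(S')=\sum_{t\in S'}\delta_t$. Submodularity and two more applications of Lemma 8 give

$$
V(S)\le V(S')+\sum_{t\in S}\delta_t\le V(S')+\frac2N\sum_t\delta_t+\Lambda^2\le5V(S')+5\Lambda^2 .
$$

The total failure probability for item 6 is at most $6Me^{-\Lambda}\le0.01$. ∎

### A.4 Proof of Theorem 1

We work on the event of Lemma 5.

**Lemma 6.** *Summed over accepted epochs, $\sum X\le200T$ and $\sum P\le600T$.*

*Proof.* Define the nonnegative potential

$$
\Omega=32\lambda\|z-x^*\|^2+\gamma\lambda\rho^2+J\Gamma .
$$

Initially $\Omega\le32T$. A rejected epoch leaves $\Omega$ unchanged, because $\Omega$ does not involve the estimates $b_i$. We show by induction over accepted epochs that

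$$
\Omega+\sum\big(X/4+P/16\big)\le37T, \tag{10}
$$

where the sum is over the accepted epochs completed so far.

Suppose (10) holds before an accepted epoch. Then $\|z-x^*\|\le2$, and item 4 gives $\Sigma\le4000T/N$.

Item 2 gives $\|\nu_t\|\le T$. By (5) and the bound on $\|b_i\|$, the distance $D$ is at most a fixed polynomial in $T$ and $L$. Thus $X\le mL(D+2)\le e^\Lambda$, and (8) holds by item 5.

Since $A(x^*)-A(z)=\langle e,z-x^*\rangle$, the update of the center satisfies

$$
32\lambda\big(\|z^+-x^*\|^2-\|z-x^*\|^2\big)=A(z)-A(x^*)+\langle e-\hat e,z-x^*\rangle+\frac{\|\hat e\|^2}{128\lambda}.
$$

Every anchor after the epoch is within $D$ of $z$. By Lemma 3,

$$
\lambda(\rho^+)^2\le\lambda\Big(D+\frac{\|\hat e\|}{64\lambda}\Big)^2\le3P+Z .
$$

Combining these two displays with Lemmas 3 and 4 gives

$$
\Omega^+-\Omega+\frac X4+\frac P{16}\le2m+17Z+\frac{2\kappa m}n\Sigma+\langle e-\hat e,z-x^*\rangle .
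$$

The term containing $\Sigma$ is at most $m$, because $n=2T/N$ and $\kappa=1/4000$.

Sum this inequality over all accepted epochs up to the current one. By items 2 and 3, the four terms on the right contribute at most $2T$, $T$, $T$ and $T$. This proves (10), and the lemma follows. ∎

**Counting frozen cuts.** A frozen cut has $|c_{m+1,i}|\ge J-1$, and $\|c_{m+1}\|^2\le2P$. By Lemma 6, the total number of cuts frozen in accepted epochs, including temporary cuts, is

$$
n_{\rm fr}\lesssim T/J^2 .
$$

**Counting steep epochs.** We always have $\eta^+\ge w^\circ$. By induction, all weights and caps are at least $1\wedge\sqrt\lambda/(8(L+\sigma))$. The cap therefore lies in a fixed set $\mathcal E$ of at most $\Lambda$ consecutive powers of two. Define

$$
\Phi=\sum_{\eta'\in\mathcal E}\ln\det\Big(I+\frac1\lambda\sum_{i\in\mathcal B}(\omega_i\wedge\eta')^2b_ib_i^\top\Big).
$$

Each matrix has eigenvalues in $[1,e^\Lambda]$, so $0\le\Phi\le d\Lambda^2$.

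Adding a cut cannot decrease $\Phi$, and deleting a cut decreases it by at most $\Lambda^2$. A rejection leaves each quadratic form unchanged on $\hat q^\perp$. By eigenvalue interlacing, it also decreases $\Phi$ by at most $\Lambda^2$.

Consider an accepted steep epoch in which $\varphi$ cuts are frozen. A capped step satisfies

$$
\|w_t\tilde b_t\|_{H_t^{-1}}\ge\frac18-\frac{2\sigma}{\sqrt\lambda}\ge\frac1{16}.
$$

Each capped step in $S$ thus raises $\ln\det H_t$ by at least $1/300$, while each freeze lowers it by at most $\Lambda$. By item 6,

$$
V(S)\ge k/2400-\Lambda\varphi,\qquad\text{and hence}\qquad V(S')\ge k/20000-\Lambda\varphi .
$$

Account for the new cuts before deleting the frozen ones. They increase the term of $\Phi$ indexed by the epoch's cap by exactly $V(S')$.

Summing all changes of $\Phi$ and using (3), the number $n_{\rm st}$ of accepted steep epochs satisfies

$$
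k\,n_{\rm st}\lesssim\Lambda^2(d+M+n_{\rm fr})\lesssim\frac{Mk}{C\Lambda}.
$$

For large $C$, this gives $n_{\rm st}\le M/(4\Lambda)$.

**Accuracy.** An accepted epoch that is not steep has $w^\circ=\eta$. It is productive if $\eta=1$, and otherwise it doubles $\eta$. A steep epoch lowers $\log_2\eta$ by at most $\Lambda-1$. Hence at most $\Lambda n_{\rm st}\le M/4$ accepted epochs are unproductive. By Lemma 1, at least $M/2$ epochs are productive.

In a productive epoch, $\Delta(\xi^+)\le2X/m$. By convexity and Lemma 6, the output has error at most

$$
\frac2M\cdot\frac2m\cdot200T=800=\varepsilon .
$$

Including the modification made at the start of the appendix, this holds with probability at least $0.89$.

**Queries.** In each epoch, the steps cost $O(m\Lambda)$ queries, the temporary and new cuts cost $O(kN\Lambda)$, and $\hat e$ costs $O(m)$. One oracle call per old cut gives an unbiased sample of $q$ with variance at most $\sigma^2\|\alpha^\circ\|^2$, so the test costs $O(n\Lambda)$. The total over all epochs is $O(\Lambda T)$. Finally,

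$$
T=O\big(\sigma^2+\Lambda^8M^2(d+M)\big),
$$

which proves the theorem. ∎

## B Details for the Lower Bound

### B.1 Validity of the Instance

Let $N$ be the largest even integer not exceeding $c_0(K^2/\ln d)^{1/7}$, where $c_0$ is a small absolute constant. Under the hypotheses of Theorem 2, $N\ge2$ and $r\ge d/2$.

With probability at least $0.99$, every entry of $A$ has square at most $10\ln d$. Call such an instance *valid*. A valid instance has Lipschitz constant at most $\mathrm{poly}(d)\,\varepsilon/R$. Its oracle variance is at most

$$
N\Big(\frac{20\varepsilon s\sqrt N}R\Big)^2\max_i\|a_i\|^2\lesssim\frac{\varepsilon^2}{R^2}N^7\ln d ,
$$

which is at most $\sigma^2$ for small $c_0$.

Let $y^*_{j,b}=\mathbb 1\{b=b_j\}$ and $z^*=Ay^*$. Every nonconstant piece is at most $-1$ at this point. Thus $h$ attains its minimum $-1/2$ throughout a neighborhood of $(y^*,z^*)$. On a valid instance $\|z^*\|\le d^2$, so $\|x^*\|\le R/\sqrt2$.

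### B.2 Proof of Theorem 2

Treat the output as a final query, and suppose there are at most $T\le Nr/(200\ln d)$ queries. Draw the algorithm's randomness and the oracle coins in advance. We bound the success probability without conditioning on validity.

**Levels are revealed in order.** Call a query *admissible* if all constraint and coupling pieces are at most $1$ there. An admissible query satisfies

$$
|z_i-\langle a_i,y\rangle|\le3/s,\qquad y_{j,b}\ge-3/(sB),\qquad \|y_{j,\cdot}\|_1\le2 . \tag{11}
$$

At an inadmissible query, let $v>1$ be the largest constraint or coupling piece. Every level piece is at most $(v+2)/(sB)<v$, so the answer does not depend on the labels.

A query *clears* level $j$ if it is admissible and $y_{j,b_j}\ge1/(8N)$. If an admissible query does not clear level $j$, then by (11) all later level pieces are strictly below piece $j$. Its answer therefore does not depend on $b_{j+1},\dots,b_N$.

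Set $t_0=1$. Let $t_j$ be the first query index $t\ge t_{j-1}$ that clears level $j$, or $\infty$ if there is none. Let $y^{(j)}$ be the $y$-part of that query.

Every query before $t_j$ fails to clear some level at most $j$. Hence $t_1,\dots,t_j$ and $y^{(1)},\dots,y^{(j)}$ do not depend on the later labels. An $\varepsilon$-optimal output has $h\le-2/5$ and clears every level. Success therefore implies $t_N<\infty$.

**Clearing levels requires new directions.** Suppose $t_{j-1}<\infty$. Let $V_j$ be the span of $y^{(1)},\dots,y^{(j-1)}$, and let $W_j\subseteq\mathbb R^B$ be its projection onto row $j$. Define

$$
\pi_b=\max\{|v_b|:v\in W_j,\ \|v\|_1\le1\}.
$$

By Auerbach's lemma, $W_j$ has a basis of $\ell_1$-unit vectors in which every coefficient of $v\in W_j$ is at most $\|v\|_1$ in absolute value. Thus $\sum_b\pi_b\le\dim W_j\le N$.

Call level $j$ *bad* if $t_{j-1}<\infty$ and $\pi_{b_j}>20N/B$. Since $b_j$ is independent of $t_{j-1}$ and $W_j$, each level is bad with probability at most $1/20$. With probability at least $0.9$, at most $N/2$ levels are bad.

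Put $\delta=1/(32N)=B^{-1/2}$. Suppose level $j$ is not bad, $t_j<\infty$, and $y^{(j)}$ is within distance $\delta$ of $V_j$. Row $j$ of the nearest point in $V_j$ has $\ell_1$ norm at most $2+\delta\sqrt B=3$. Therefore

$$
y^{(j)}_{j,b_j}\le\delta+\frac{60N}B<\frac1{8N},
$$

which is a contradiction.

Except on an event of probability $0.1$, success thus requires $N/2$ admissible queries whose $y$-parts are each farther than $\delta$ from the span of their predecessors in the list. Call such a list *separated*.

**Separated admissible queries are unlikely.** By Markov's inequality, with probability at least $0.99$ at most $r/2$ oracle coins equal $1$. Condition on such coins, on the labels, and on the algorithm's randomness.

A *transcript* lists the piece selected at each query. There are at most $(3d)^T$ transcripts. Fix one. It specifies a set of at most $r/2$ revealed rows of $A$. The queries the algorithm would make on receiving this transcript are functions of those rows alone.

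Condition on the revealed rows, and fix a separated list among these queries. For an unrevealed row $a_i$, each successive value $\langle a_i,y\rangle$ has conditional standard deviation at least $\delta$. The probability that this row satisfies (11) throughout the list is at most

$$
\Big(\frac6{s\delta\sqrt{2\pi}}\Big)^{N/2}\le e^{-N/2},
$$

since $s\delta=8$. There are at least $r/2$ independent unrevealed rows and at most $2^T$ lists. A union bound over lists and transcripts gives probability at most

$$
(6d)^Te^{-Nr/4}\le0.01 .
$$

The overall success probability is therefore at most $0.12$. An algorithm that succeeded with probability $2/3$ on every valid instance would have overall success probability at least $0.66$. Consequently, it needs

$$
\Omega(Nd/\ln d)=\Omega\big(dK^{2/7}/\ln^2d\big)
$$

queries.

**Differentiable objectives.** Translate $f$ by an independent vector $v$, uniform in the ball of radius $R/10$. The bound of $0.12$ holds for every translation.

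Now average the translated function over a ball of radius $\varrho$. The result is convex and continuously differentiable, and it is no smaller than the translated function. For small $\varrho$ it has the same minimum, attained at $x^*+v$. Its gradient is a convex combination of piece gradients. Multiplying the coupling contribution to its $y$-part by $N\chi$ gives an unbiased oracle with the same variance bound.

Fix $A$, the labels, the coins and the algorithm's randomness. The unsmoothed oracle has finitely many possible answers. The algorithm therefore has finitely many possible queries, and this set does not depend on $v$. For almost every $v$, none of these queries lies at a tie between pieces.

Hence the smoothed and unsmoothed runs agree with probability tending to $1$ as $\varrho\to0$. For small $\varrho$, the probability that the instance is valid and the algorithm succeeds remains below $0.66$. ∎

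## C Utility Lemmas

The first lemma is the standard confidence-boosting argument of Nemirovski and Yudin (1983).

**Lemma 7.** *Let $Y$ be a random vector with mean $\mu$ and $\mathbb E\|Y-\mu\|^2\le v^2$. For an integer $N\ge1$ and $\delta\le1/2$, one can use $O(N\ln(1/\delta))$ independent copies of $Y$ to compute $\hat\mu$ such that $\|\hat\mu-\mu\|\le v/\sqrt N$ with probability at least $1-\delta$.*

*Proof.* Form $O(\ln(1/\delta))$ averages of $90N$ copies each, and put $r=v/(3\sqrt N)$. Each average is within $r$ of $\mu$ with probability at least $0.9$. By Hoeffding's inequality, a strict majority have this property with probability at least $1-\delta$.

Return an average that is within $2r$ of a strict majority of the averages. On the preceding event, one exists. Since two strict majorities intersect, it is within $3r$ of $\mu$. ∎

**Lemma 8.** *Let $\delta_t\in[0,\Lambda]$ be predictable, and let $\chi_t$ be conditionally Bernoulli$(p)$, for $t\le m$. With probability at least $1-2e^{-\Lambda}$,*

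$$
\frac p2\sum_t\delta_t-\Lambda^2\le\sum_t\chi_t\delta_t\le2p\sum_t\delta_t+\Lambda^2 .
$$

*Proof.* For $x\in[0,1]$, we have $e^x-1\le2x$ and $1-e^{-x}\ge x/2$. Therefore both

$$
\exp\Big(\frac1\Lambda\sum_{s\le t}(\chi_s-2p)\delta_s\Big)\quad\text{and}\quad\exp\Big(\frac1\Lambda\sum_{s\le t}(p/2-\chi_s)\delta_s\Big)
$$

are nonnegative supermartingales starting at $1$. Markov's inequality, applied to each, proves the claim. ∎
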